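# A SHORT PROOF OF CONSISTENCY FOR KERNEL-TYPE ESTIMATORS OF THE DERIVATIVES OF A PERIODIC POISSON INTENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** One realization of a Poisson process, whose intensity is periodic with known period, is observed on $[0,n]$. Mangku, Syamsuri and Herniwati estimate the $r$-th derivative of the intensity, $r=1,2$, by a difference quotient of a kernel-type estimator. Their consistency theorems are given here a single short proof. The kernel is a bounded probability density on $[-1,1]$, the bandwidth satisfies $h_n\downarrow0$ and $nh_n^{2r+1}\to\infty$, and the $r$-th derivative is assumed to exist only at the point of interest. The conclusion is convergence in mean square, and hence in probability. Symmetry of the kernel, which the original theorems assume, is not needed.

*Mathematics Subject Classification:* 60G55, 62G05, 62G20.

*Keywords and Phrases:* periodic Poisson process, derivative estimation, kernel, difference quotient, mean-square consistency.

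## 1. Introduction

This note concerns the estimation of $\lambda'(s)$ and $\lambda''(s)$, where $\lambda$ is the unknown intensity of a Poisson process $N$ on $[0,\infty)$. The data are the points of one realization that fall in $[0,n]$. The function $\lambda$ is locally integrable and has a known period $\tau>0$. We regard it as defined on all of $\mathbf R$, so that

$$\lambda(x+k\tau)=\lambda(x)\qquad(x\in\mathbf R,\ k\in\mathbf Z). \tag{1.1}$$

Derivatives are two-sided derivatives of this periodic function. By (1.1) nothing is lost in fixing $s\in[0,\tau)$.

Consistency theorems for this problem are due to Mangku, Syamsuri and Herniwati [8]. Their proof, the only one for general kernels that we know, has six lemmas. Two give asymptotic expansions of the mean and variance of a kernel-type estimator of $\lambda$, and are in part quoted from [7]. The other four treat the bias and the variance of each derivative estimator, using the symmetry of the kernel and the independence of estimates at neighbouring points.

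The proof below needs none of these expansions, no symmetry and no covariance computation. It shows that, near $s$, the kernel-type estimator is close in mean square to a *polynomial* whose $r$-th derivative is $\lambda^{(r)}(s)$. The difference quotient is exact on that polynomial, and the triangle inequality then proves both theorems at once. The other coefficients of the polynomial carry the smoothing bias, and never have to be computed.

## 2. The estimators and the results

The kernel $K:\mathbf R\to\mathbf R$ is subject to three conditions: (K1) it is a probability density, (K2) $M:=\sup K<\infty$, and (K3) it vanishes outside $[-1,1]$. The bandwidths $h_n$ are positive, with

$$h_n\downarrow0\qquad(n\to\infty). \tag{2.1}$$

We write $h$ for $h_n$. The estimator of Helmers, Mangku and Zitikis [2], [3], in the case of a known period, is

$$\hat\lambda_{n,K}(t):=\frac{\tau}{nh}\sum_{k=0}^\infty\int_0^nK\left(\frac{x-t-k\tau}{h}\right)N(dx). \tag{2.2}$$

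This formula makes sense for every real $t$. For a function $f$, put

$$D_1f:=\frac{f(s+h)-f(s-h)}{2h},\qquad D_2f:=\frac{f(s+2h)-2f(s)+f(s-2h)}{4h^2}. \tag{2.3}$$

The estimators of [8], whose construction is credited there to an idea of Helmers and Mangku [4], are

$$\hat\lambda'_{n,K}(s):=D_1\hat\lambda_{n,K},\qquad \hat\lambda''_{n,K}(s):=D_2\hat\lambda_{n,K}. \tag{2.4}$$

**Theorem 2.1. (Consistency for the first derivative)**

*Let $\lambda$ be locally integrable and satisfy (1.1), and let (K1)–(K3) and (2.1) hold. If $\lambda'(s)$ exists and is finite, and $nh_n^3\to\infty$, then*

$$\mathbf E\big(\hat\lambda'_{n,K}(s)-\lambda'(s)\big)^2\to0\quad\text{and}\quad\hat\lambda'_{n,K}(s)\xrightarrow{p}\lambda'(s)\qquad(n\to\infty).$$

**Theorem 2.2. (Consistency for the second derivative)**

*Let $\lambda$ be locally integrable and satisfy (1.1), and let (K1)–(K3) and (2.1) hold. If $\lambda''(s)$ exists and is finite, and $nh_n^5\to\infty$, then*

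$$\mathbf E\big(\hat\lambda''_{n,K}(s)-\lambda''(s)\big)^2\to0\quad\text{and}\quad\hat\lambda''_{n,K}(s)\xrightarrow{p}\lambda''(s)\qquad(n\to\infty).$$

These are Theorems 2.1 and 2.2 of [8], without the hypothesis that $K$ is symmetric. The standing assumption of [8] that $s$ is a Lebesgue point follows from differentiability at $s$, and is not used here.

The new proof also avoids a step of [8] that goes beyond the hypotheses. Equations (5.7) and (5.8) there assert that $\lambda''(s\pm2h_n)\to\lambda''(s)$, which can fail. For example, if $\lambda(s)=1$ and $\lambda(s+x)=1+x^4\sin(1/x)$ for small $x\ne0$, then $\lambda''(s)=0$ but $\lambda''(s+x)=-\sin(1/x)+\mathcal O(|x|)$. Below, derivatives of $\lambda$ enter only through its Taylor polynomial at $s$.

The tools are classical, and what this note contributes is their arrangement. Counting complete periods to evaluate the mean is the device used in (3.5) of [8]. Bounding a variance through $K^2\le MK$ is routine in kernel estimation. Difference quotients of the empirical distribution function were studied as derivative estimators by Maltz [6]. Brandenberger, Mossel and Sridhar [1] combine finite differences of a point process with local polynomial approximation, in order to detect change-points.

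## 3. A technical lemma

Write $\|X\|:=(\mathbf EX^2)^{1/2}$. The only property of the Poisson process that we use is Campbell's pair of formulas ([5], Section 3.2): for bounded measurable $w$,

$$\mathbf E\int_0^nw\,dN=\int_0^nw\lambda\,dx,\qquad Var\int_0^nw\,dN=\int_0^nw^2\lambda\,dx. \tag{3.1}$$

For simple functions these follow from the definition of $N$, and they extend to bounded $w$ by uniform approximation.

The lemma compares $\hat\lambda_{n,K}(t)$ with the local average

$$m_n(t):=\int_{-1}^1K(u)\lambda(t+hu)\,du.$$

**Lemma 3.1. (Distance from the local average)**

*Let $\lambda$ be locally integrable, satisfy (1.1) and be bounded in a neighbourhood of $s$. Under (K1)–(K3) and (2.1), as $n\to\infty$,*

$$\sup_{|t-s|\le2h}\big\|\hat\lambda_{n,K}(t)-m_n(t)\big\|=\mathcal O\big((nh)^{-1/2}\big). \tag{3.2}$$

**Proof:** Take $n$ so large that $3h<\tau-s$, let $|t-s|\le2h$, and set

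$$w(x):=\sum_{k\in\mathbf Z}K\left(\frac{x-t-k\tau}{h}\right).$$

The $k$-th term vanishes outside $[t+k\tau-h,\,t+k\tau+h]$. These intervals are disjoint because $2h<\tau$, and those with $k<0$ lie in $(-\infty,0)$ because $t+h<\tau$. Hence

$$0\le w\le M,\qquad \hat\lambda_{n,K}(t)=\frac{\tau}{nh}\int_0^nw\,dN.$$

The function $w\lambda$ is nonnegative and $\tau$-periodic. Its integral over one period is $h\,m_n(t)$, since only the term $k=0$ contributes on $[t-\tau/2,\,t+\tau/2]$. Therefore $\int_0^nw\lambda\,dx$ lies between $(n/\tau-1)\,h\,m_n(t)$ and $(n/\tau+1)\,h\,m_n(t)$. By (3.1) and $w^2\le Mw$,

$$\big|\mathbf E\hat\lambda_{n,K}(t)-m_n(t)\big|\le\frac{\tau}{n}\,m_n(t),\qquad Var\,\hat\lambda_{n,K}(t)\le\frac{\tau M}{nh}\,\mathbf E\hat\lambda_{n,K}(t).$$

Since $\lambda$ is bounded near $s$, we have $m_n(t)=\mathcal O(1)$ uniformly in $|t-s|\le 2h$. So the square of the norm in (3.2) is $\mathcal O(n^{-2})+\mathcal O((nh)^{-1})=\mathcal O((nh)^{-1})$, uniformly in these $t$. ∎

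## 4. Proof of Theorems 2.1 and 2.2

Let $r=1$ for Theorem 2.1 and $r=2$ for Theorem 2.2. Let $P$ be the Taylor polynomial of $\lambda$ of order $r$ at $s$. Young's form of Taylor's theorem states that $\lambda(x)-P(x)=o(|x-s|^r)$ as $x\to s$, provided only that $\lambda^{(r)}(s)$ exists and is finite. Thus

$$\sup_{|x-s|\le3h}|\lambda(x)-P(x)|=o(h^r). \tag{4.1}$$

In particular $\lambda$ is bounded near $s$, and Lemma 3.1 applies. Define

$$Q_n(t):=\int_{-1}^1K(u)P(t+hu)\,du.$$

Since $K$ is a probability density on $[-1,1]$, (4.1) gives $|m_n(t)-Q_n(t)|=o(h^r)$ uniformly in $|t-s|\le2h$. The bandwidth condition $nh^{2r+1}\to\infty$ says precisely that $(nh)^{-1/2}=o(h^r)$. Hence, by (3.2),

$$\sup_{|t-s|\le2h}\big\|\hat\lambda_{n,K}(t)-Q_n(t)\big\|=o(h^r). \tag{4.2}$$

Now $Q_n$ is an average of translates of $P$. It is therefore a polynomial of degree at most $r$, with the same constant $r$-th derivative as $P$, namely $\lambda^{(r)}(s)$. On polynomials of degree at most $r$, the quotient $D_r$ equals the $r$-th derivative, as one sees by applying (2.3) to $(t-s)^j$ for $0\le j\le r$. So

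$$D_rQ_n=\lambda^{(r)}(s). \tag{4.3}$$

Finally, the absolute values of the coefficients of $D_r$ in (2.3) add up to $h^{-r}$. By (4.3), the triangle inequality and (4.2),

$$\big\|D_r\hat\lambda_{n,K}-\lambda^{(r)}(s)\big\|=\big\|D_r(\hat\lambda_{n,K}-Q_n)\big\|\le h^{-r}\sup_{|t-s|\le2h}\big\|\hat\lambda_{n,K}(t)-Q_n(t)\big\|\to0.$$

In view of (2.4), the mean-squared error tends to zero. Convergence in probability follows from Chebyshev's inequality, and both theorems are proved. ∎

## References

[1] A. Brandenberger, E. Mossel and A. Sridhar (2025), Detecting abrupt changes in point processes: fundamental limits and applications. arXiv:2501.08392.

[2] R. Helmers, I W. Mangku and R. Zitikis (2003), Consistent estimation of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.* **84**, 19–39.

[3] R. Helmers, I W. Mangku and R. Zitikis (2005), Statistical properties of a kernel-type estimator of the intensity function of a cyclic Poisson process. *J. Multivariate Anal.* **92**, 1–23.

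[4] R. Helmers and I W. Mangku (2009), Estimating the intensity of a cyclic Poisson process in the presence of linear trend. *Ann. Inst. Statist. Math.* **61**, 599–628.

[5] J. F. C. Kingman (1993), *Poisson Processes.* Oxford University Press, Oxford.

[6] C. Maltz (1974), Estimation of the $k$th derivative of a distribution function. *Ann. Statist.* **2**, 359–361.

[7] I W. Mangku (2006), Asymptotic normality of a kernel-type estimator for the intensity of a periodic Poisson process. *Journal of Mathematics and Its Applications* **5**, No. 2, 13–22.

[8] I W. Mangku, Syamsuri and Herniwati, Consistency of kernel-type estimators for the first and second derivatives of a periodic Poisson intensity function. Department of Mathematics, Bogor Agricultural University.
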